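# Learning quantum Hamiltonians from Gibbs states with optimal dependence on the temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of a Gibbs state at known inverse temperature $\beta$ are needed to determine every coefficient of an $N$-qubit Hamiltonian to error $\varepsilon$. For low-intersection Hamiltonians, Haah, Kothari, and Tang settled this at high temperature and asked whether the classical bound $2^{O(\beta)}\log N/(\beta\varepsilon)^2$ holds in general. On lattices it is now known to hold up to logarithmic factors.

We prove that $\bigl(2^{O(\beta)}/(\beta\varepsilon)^2+2^{\mathrm{poly}(\beta)}\bigr)\cdot O(\log N)$ copies suffice for every low-intersection Hamiltonian at every temperature, with no geometric assumption. This is the classical bound plus a term independent of $\varepsilon$, and its leading term is optimal up to the constant in the exponent. For interaction degree $d$ the leading constant is $d^{O(1+\beta d)}$, and $e^{\Omega(\beta d)}$ is necessary. We also extend the original high-temperature sample bound from $\beta=O(d^{-8})$ to $\beta=O(1/d)$ and remove its factor of $d$, for terms of any weight.

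## 1 Introduction

This paper concerns how the cost of learning a quantum Hamiltonian from thermal data grows as the system is cooled or its connectivity is increased.

**Motivation.** A coefficient that matters only in an excited configuration is hard to learn at low temperature, because that configuration is rare. Classically, this accounts for the entire exponential cost. Quantum algorithms face a second difficulty. They evolve operators for times of order $\beta$ or longer, and on a graph such as an expander these operators spread over exponentially many qubits. We show that this spreading does not affect the leading term of the sample complexity.

**Problem statement.** Let $H=\sum_{a=1}^M\lambda_aE_a$ act on $N$ qubits. The $E_a$ are known, distinct, non-identity Pauli operators of weight at most $k$, and $\lambda\in[-1,1]^M$ is unknown. Given copies of $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, we must estimate $\lambda$ to $\ell_\infty$ error $\varepsilon\le1$ with failure probability $\delta\le1/2$.

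Let $d\ge2$ bound the number of terms whose support meets that of any given term, itself included. (In [HKT24] this is $\mathfrak d+1$.) The Hamiltonian is *low-intersection* if $k$ and $d$ are constants. Let $g$ be a known bound on the one-spin energy $\max_i\sum_{a:\,i\in\operatorname{Supp}E_a}|\lambda_a|$. The choice $g=d$ is always valid.

**Prior work.** Classical low-intersection Hamiltonians can be learned from
$$\frac{2^{O(\beta)}}{\beta^2\varepsilon^2}\cdot O\Bigl(\log\frac N\delta\Bigr)\tag{1}$$
samples, and only the constant in the exponent can be improved [SW12, HKT24]. Following the first polynomial quantum bound [AAKS21], Haah, Kothari, and Tang [HKT24] showed that $O(d\log(M/\delta)/(\beta\varepsilon)^2)$ copies suffice when $\beta\le1/(100e^6d^8)$. At somewhat smaller $\beta$ their algorithm also runs in linear time. They asked whether (1) is achievable for quantum systems. High-temperature algorithms have since been given for unknown structure [LTW26] and through score matching [DL26].

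For general low-intersection Hamiltonians at low temperature, [BLMT24, Nar24] use $\mathrm{poly}(N,\varepsilon^{-O(\beta^2)})$ copies. Chen, Anshu, and Nguyen [CAN25] obtain logarithmic dependence on $N$, at a cost exponential in $\mathrm{poly}(1/\varepsilon)$. Strong convexity of the log-partition function gives $Me^{O(1+\beta)}\log(1/\delta)/(\beta\varepsilon)^2$ copies for $\ell_2$ error [SC26], which is linear in the system size.

More is known on lattices. There, $\tilde O(e^{\mathrm{poly}(\beta)}\log N/(\beta\varepsilon)^2)$ copies suffice [CAN25, Ber26, WYC26], and Yang [Yan26] reduced the exponent to $O(\beta)$. Spin chains can be learned optimally [Ch26]. These results use the slow growth of balls in a lattice.

**Our results.** The main theorem applies to every interaction graph and every temperature.

**Theorem 1.1 (All temperatures).** *For every $k$ there is a constant $C$ such that, for all $\beta>0$, the coefficients of $H$ can be learned from*
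$$C\left(\frac{d^{\,C(1+\beta g)}}{\beta^2\varepsilon^2}+\Lambda\right)\log\frac M\delta$$
*copies of $\rho$, where $\Lambda=\exp((d+\beta g)^C)$.*

For low-intersection Hamiltonians this equals (1) once $\beta\varepsilon\le2^{-\mathrm{poly}(\beta)}$, a condition that does not involve $N$. In that range it matches the lower bound $\Omega(e^{2\beta}\log(N/\delta)/(\beta\varepsilon)^2)$ of [HKT24, Theorem 5.3], up to the constant in the exponent.

At high temperature we need neither the additive term nor a bound on the weights.

**Theorem 1.2 (High temperature).** *If $\beta\le1/(48d)$, then $O(\log(M/\delta)/(\beta\varepsilon)^2)$ copies suffice. The implied constant is absolute, and the terms may have any weight.*

The next bound shows that this threshold has the right order, and that the exponent in Theorem 1.1 is optimal up to a factor $O(\log d)$.

**Theorem 1.3 (Lower bound).** *Let $n\ge4$, $m\ge8$, $\varepsilon\le1/2$, and $\beta>0$. There is a set of 2-local terms on $mn$ qubits, with $d=2n-3$, for which learning with probability $2/3$ requires $\Omega(e^{\beta(n-3)}\log m/(\beta\varepsilon)^2)$ copies.*

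Our upper bounds concern sample complexity only. The algorithms measure several copies jointly, and we make no claim about their running time. We also do not prove (1) at coarse accuracy, where $\Lambda$ dominates.

**High-level overview of techniques.** For each term $a$ and each guess $x$ near $\lambda$, we construct an observable whose expectation is $x_a-\lambda_a$, up to error $\|x-\lambda\|_\infty/4$. Measuring these observables lets us halve the error. Two things must be controlled.

The first is the norm of the observable. The Kubo–Martin–Schwinger (KMS) condition provides a candidate of norm $2^{O(\beta)}$, but its derivative sees $H(x)-H$ only through an average over imaginary time. Undoing this average takes a kernel that decays like $e^{-2\pi|t|/\beta}$. On an expander, that decay can be slower than the growth of the sensitivity to distant coefficients. We replace the derivative in a given direction by a finite difference along a unitary flow, which is bounded at all times. This permits truncation of the kernel, and produces a correction of norm $2^{O(\beta)}$ for that direction. The minimax theorem then gives one correction that works in all directions.

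The second is the overlap between observables. Measuring them in disjoint groups would multiply the cost by the volume of their supports. We instead couple all of them weakly to a Gaussian pointer with correlated coordinates. The overlap then enters only a lower-order term.

**Comparison with previous algorithms.** KMS tests were used for learning in [BLMT24, CAN25], and stationarity constraints in [BAL19]. We take the rounds of error halving, and the identity behind Section 4.2, from [CAN25]. A filter of temperature-independent bandwidth, combined with a Pauli twirl, is due to [Yan26]. Our update is the simplification of the Newton iteration of [HKT24] described in [LTW26].

The flow argument is a quantitative form of the fact that a symmetry of a KMS state commutes with its dynamics [BR97, Section 5.3]. Joint measurement with Gaussian pointers goes back to [AK65, Hol82]; related approaches to high-precision shadow tomography appear in [CLL24, Sin24]. The new steps are the small-norm correction of Section 3 and its combination with a measurement whose leading cost is independent of overlap.

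## 2 Preliminaries

### 2.1 Notations and conventions

Write $H(x)=\sum_ax_aE_a$, and call $[-1,1]^M$ the cube. Let $\langle\cdot\rangle_x$ be expectation in the Gibbs state of $H(x)$, and let $\alpha^x_z(A)=e^{izH(x)}Ae^{-izH(x)}$. We omit $x$ when $x=\lambda$. Cyclicity of the trace and Hölder's inequality give
$$\langle\alpha_z(A)\rangle=\langle A\rangle,\qquad\langle\alpha_{-i\beta}(A)B\rangle=\langle BA\rangle,\tag{2}$$
$$|\langle\alpha_z(A)B\rangle|\le\|A\|\|B\|\qquad(-\beta\le\operatorname{Im}z\le0).\tag{3}$$
The second identity in (2) is the KMS condition.

The following conventions hold through Section 4.3. Replace $g$ by $\max(g,1/\beta)$, and then $(\lambda,\beta,\varepsilon)$ by $(\lambda/g,\beta g,\varepsilon/g)$. This preserves $\rho$ and $\beta\varepsilon$, so we may assume
$$g=1,\qquad\beta\ge1.$$
A quantity is *polynomial* if it is at most $(\beta+d)^{O(1)}$, and *tame* if it is at most the exponential of a polynomial. Implied constants may depend on $k$ and on the index $p$ introduced below. Tame costs that do not depend on $\varepsilon$ will be absorbed into $\Lambda$.

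### 2.2 Locality

Call two qubits adjacent if some term acts on both. Connected components can be handled in parallel, so assume this graph is connected. Fix a qubit $i_a\in\operatorname{Supp}E_a$ for each term. Let $B_r(a)$ be the ball of radius $r$ around it, and put $\operatorname{dist}(a,b)=\operatorname{dist}(i_a,i_b)$. With $D=kd$, the ball has at most $D^r$ qubits, and at most $D^{r+1}$ terms are within distance $r$ of $a$. Define
$$\|X\|_{p,a}=\min\Bigl\{\sum_{r\ge0}D^{pr}\|X_r\|:\ X=\sum_rX_r,\ \operatorname{Supp}X_r\subseteq B_r(a)\Bigr\}.$$
We omit $a$ when it is clear. These norms are submultiplicative. Discarding the pieces with $r>R$ changes $X$ by at most $D^{-R}\|X\|_{p+1}$ in $\|\cdot\|_p$.

We use the Lieb–Robinson bound in the following form [HK06]. Suppose $\Phi=\sum_S\Phi_S$ is a sum of Hermitian terms with $\sum_{S\ni i}\|\Phi_S\||S|e^{\mu\operatorname{diam}S}\le K$ for every qubit $i$. If the supports of $X$ and $Y$ are at distance $\ell>0$, then
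$$\|[e^{it\Phi}Xe^{-it\Phi},Y]\|\le2\|X\|\|Y\|\,|\operatorname{Supp}X|\,e^{2K|t|-\mu\ell}.$$

**Lemma 2.1.** *Let $\Phi=\sum_b\Phi_b$, with each $\Phi_b$ Hermitian and $\|\Phi_b\|_{2p+5,b}\le J$. Then*
$$\sum_bD^{\operatorname{dist}(a,b)}\|[\Phi_b,X]\|_p\le4DJ\|X\|_{p+2},\tag{4}$$
$$\|e^{it\Phi}Xe^{-it\Phi}\|_p\le5D^{p+1}e^{4DJ|t|}\|X\|_{p+1}.\tag{5}$$

*Proof.* It suffices to treat one piece $X$ of norm one supported in $B_r(a)$. Split $\Phi_b$ into Hermitian pieces on $B_s(b)$ of norm at most $JD^{-(2p+5)s}$. Such a piece commutes with $X$ unless $\operatorname{dist}(a,b)\le r+s$, and the commutator is supported in $B_{r+2s}(a)$. The left side of (4) is therefore at most
$$\sum_s2D^{2(r+s)+1}D^{p(r+2s)}JD^{-(2p+5)s}\le4DJ\,D^{(p+2)r}.$$

For (5), apply the Lieb–Robinson bound with $e^\mu=D^{p+1}$ and $K=2DJ$. Averaging over unitaries outside $B_{r+n}(a)$ approximates the evolved operator by one of norm at most one in that ball. The error is at most $2D^re^{4DJ|t|}D^{-(p+1)n}$. Summing the differences of successive approximations proves (5). ∎

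Call a family of operators $O^x$ *regular* at $a$ if, for every $p$, the quantities
$$\|O^x\|_p,\qquad\sum_bD^{\operatorname{dist}(a,b)}\|\partial_bO^x\|_p,\qquad\|\partial_v\partial_{v'}O^x\|_p$$
are tame, uniformly over $x,v,v'$ in the cube. Here $\partial_v=\sum_bv_b\partial_b$. A fixed operator of tame norm, supported in a ball of polynomial radius, is regular.

**Lemma 2.2.** *Regularity is preserved by multiplying two families and by linear combinations of tame total weight. If $O^x$ is regular, so is $\alpha_t^x(O^x)$ for polynomial $|t|$. So is $\int h(t)\alpha_t^x(O^x)\,dt$, provided $\int|h(t)|e^{A|t|}dt$ is tame for every polynomial $A$.*

*Proof.* Lemma 2.1 applies to $H(x)$ with $J=D^{2p+5}$. Duhamel's formula gives
$$\partial_b\alpha_t^x(X)=\int_0^t\alpha^x_{t-s}\bigl(i[E_b,\alpha^x_s(X)]\bigr)\,ds.\tag{6}$$
Differentiate at most twice using (6) and the product rule, and bound each commutator and evolution by (4) and (5). Each of the three quantities for $\alpha_t^x(O^x)$ is then at most a tame multiple of $\exp(D^{O(1)}|t|)$. The other claims follow from submultiplicativity and the triangle inequality. ∎

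A regular family has a tame Lipschitz constant with respect to
$$|y|_a=\max_bD^{-\operatorname{dist}(a,b)}|y_b|.$$
In this norm the cube has a $\xi$-net of size $\exp(\mathrm{poly}(D/\xi))$. To obtain one, discretize the coordinates within distance $\log_D(1/\xi)$ and set the rest to zero.

**Lemma 2.3.** *Let $\Gamma\ge1$. Suppose that for each $a$ we are given at most $e^\Gamma$ operators with $\|\cdot\|_{1,a}\le\Gamma$. All their expectations can be estimated to error $1/\Gamma$, with probability $1-\delta$, from $\mathrm{poly}(D\Gamma)\log(M/\delta)$ copies.*

*Proof.* Truncate to the least radius $r$ with $D^r\ge2\Gamma^2$. Color the terms with $D^{2r+1}$ colors so that balls of the same color are disjoint. Shadow tomography estimates $m$ observables of norm at most one on $n$ qubits, all to error $\xi$ with probability $2/3$, from $\mathrm{poly}(n,\log m,1/\xi)$ copies [Aar18]. For each color, apply it in parallel on the balls, treating real and imaginary parts separately. Take medians over $O(\log(M/\delta))$ repetitions. ∎

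### 2.3 Analytic functions

For $0<s_0\le\beta/2$, define
$$w(t)=\frac{\pi}{2\beta^2}\operatorname{sech}^2\frac{\pi t}\beta,\qquad\kappa(t)=\frac1{2i\beta}\Bigl(\coth\frac{\pi(t+is_0)}\beta-\operatorname{sgn}t\Bigr).$$
Both are $O(\beta^{-1}e^{-2\pi|t|/\beta})$ for $|t|\ge\beta$, and $\int|\kappa|=O(1+\log(\beta/s_0))$.

**Lemma 2.4.** *If $\varphi$ is a finite linear combination of functions $e^{i\omega z}$ with $\omega$ real, then*
$$i\varphi'(0)=\int w(t)\,[\varphi(t+i\beta/2)-\varphi(t-i\beta/2)]\,dt,\tag{7}$$
$$\varphi(-is_0)-\frac1\beta\int_0^\beta\varphi(-is)\,ds=\int\kappa(t)\,[\varphi(t-i\beta)-\varphi(t)]\,dt.\tag{8}$$

*Proof.* The Fourier transform of $w$ is $\omega/(2\sinh(\beta\omega/2))$, which gives (7). For (8), integrate
$$\varphi(z)\Bigl(\coth\frac{\pi(z+is_0)}\beta-\coth\frac{\pi(z+is)}\beta\Bigr)$$
around the strip $-\beta<\operatorname{Im}z<0$. The bracket is $i\beta$-periodic and decays at both ends, and the integral equals $2i\beta(\varphi(-is_0)-\varphi(-is))$. Average over $s\in(0,\beta)$, using $\beta^{-1}\int_0^\beta\coth(\pi(t+is)/\beta)\,ds=\operatorname{sgn}t$. ∎

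## 3 Estimating equations of small norm

This section constructs the observables that the algorithm measures. Their required properties are collected in one statement, in which $e_a$ denotes a coordinate vector.

**Theorem 3.1.** *For each term $a$ there are a list $\mathcal N_a$ of operators, with $\log|\mathcal N_a|$ tame, and a family $O_a^x(Z)$, affine in $Z$. Neither depends on $\lambda$. Put $F_a(x)=\operatorname{Re}\langle O_a^x(Z)\rangle$. For every $Z$ in the convex hull of $\mathcal N_a$:*

1. *$F_a(\lambda)=0$;*
2. *$\|O_a^x(Z)\|\le\sigma$ throughout the cube, where $\sigma=d^{O(\beta)}$;*
3. *$O_a^x(Z)$ is regular at $a$, uniformly in $Z$.*

*Moreover, some $Z$ in this convex hull satisfies $\|\nabla F_a(\lambda)-e_a\|_{\ell_1}\le1/8$.*

**Overview of the proof.** We express one coefficient through commutators and smooth one factor in time. This gives a KMS test, to which we add a stationarity test with a free operator $Z$. We choose $Z$ for one direction at a time and finish by minimax. The term $a$ is fixed throughout.

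### 3.1 Isolating a coefficient

**Lemma 3.2.** *There are Paulis $P_j$ of weight at most $k$ in $B_1(a)$, and real numbers $c_j$ with $\sum_j|c_j|\le4^kd$, such that, with $Q_j=E_aP_j$,*
$$v_aI=\sum_jc_jQ_j[H(v),P_j]=-\sum_jc_j[H(v),Q_j]P_j\qquad\text{for all }v.\tag{9}$$

*Proof.* Let $S=\operatorname{Supp}E_a$. Consider the sets $T\supseteq S$ contained in the support of some term. There are at most $2^kd$ of them. Let $\Pi_T$ project onto the Pauli strings that agree with $E_a$ on $S$ and are nontrivial on every qubit of $T\setminus S$. This map is a combination of conjugations by Paulis on $T$, with total weight at most $2^k$.

By inclusion–exclusion, $\sum_T(-1)^{|T\setminus S|}\Pi_T$ fixes $E_a$ and annihilates both $I$ and every other term. Thus $\sum_jc_jP_jH(v)P_j=v_aE_a$ and $\sum_jc_j=0$. Expanding the commutators gives (9). ∎

### 3.2 Smoothing in time

For $\Omega\ge1$, define
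$$h(t)=e^{-t^2/\beta^2}\,\frac{\cos\Omega t-\cos2\Omega t}{\pi\Omega t^2},\qquad X_j^x(z)=\int h(t-z)\,\alpha_t^x(P_j)\,dt.$$
Shifting the contour shows that $X_j^x(z)=\alpha_z^x(X_j^x(0))$. We write $X_j(z)=X_j^\lambda(z)$ and $X_j=X_j(0)$.

**Lemma 3.3.** *For $|\operatorname{Im}z|\le\beta$ we have $\|X_j^x(z)\|\le B$, where $B=O(\beta\Omega e^{2\beta\Omega})$. If $\Omega$ and $|\operatorname{Re}z|$ are also polynomial, this family is regular. Finally, $\|X_j-P_j\|=O(e^{-\Omega/4k})$.*

*Proof.* The fraction in $h$ is the average of $\sin(\omega t)/(\pi t)$ over $\omega\in[\Omega,2\Omega]$. Hence
$$|h(t+is)|\le\Omega\,e^{2\Omega|s|}e^{(s^2-t^2)/\beta^2}.$$
Together with Lemma 2.2, this proves the first two claims.

Since $g=1$, the $n$-fold commutator of $H$ with $P_j$ has norm at most $(2k)^nn!$. Thus $f(t)=e^{-t^2/\beta^2}\alpha_t(P_j)$ has norm $O(1)$ for $|\operatorname{Im}t|\le1/(4k)$. Write
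$$X_j=\sum_\pm\int f(t)\,\frac{e^{\pm i\Omega t}-e^{\pm2i\Omega t}}{2\pi\Omega t^2}\,dt,$$
with the contour passing just below zero. Move the two integrals to $\operatorname{Im}t=\pm1/(4k)$. The upward move contributes the residue term $f(0)=P_j$, and each remaining integral is $O(e^{-\Omega/4k})$. ∎

### 3.3 The observable and its derivative

For $\tau>0$ and an arbitrary operator $Z$, set
$$L^x=\frac1\beta\sum_jc_j\bigl(X_j^x(-i\beta)Q_j-Q_jX_j^x(0)\bigr),$$
$$O_a^x(Z)=\frac1\tau\int_0^\tau\alpha_s^x(L^x)\,ds+\frac{\alpha_\tau^x(Z)-Z}{\tau}.\tag{10}$$
By (2), both summands in (10) have zero expectation under $\langle\cdot\rangle_x$.

Given $v$ in the cube, put
$$V=H(v),\qquad\bar V=\frac1\tau\int_0^\tau\alpha_{-s}(V)\,ds,\qquad f(z)=\sum_jc_j\langle\alpha_z(Q_j)[\bar V,X_j(z)]\rangle.$$

**Lemma 3.4.** *At $x=\lambda$,*
$$\partial_v\langle O_a^x(Z)\rangle=\frac1\beta\int_0^\beta f(-is)\,ds+\langle i[\bar V,Z]\rangle.\tag{11}$$

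*Proof.* The contribution of $Z$ follows from (6) and (2). For any family with $\langle A^x\rangle_x=0$, differentiating this identity at $\lambda$ gives
$$\partial_v\langle A^x\rangle=\int_0^\beta\langle A^\lambda\alpha_{is}(V)\rangle\,ds.$$
For the first summand of (10), the right side is $\int_0^\beta\langle L^\lambda\alpha_{is}(\bar V)\rangle\,ds$. The KMS condition gives $\langle L^\lambda Y\rangle=\beta^{-1}\sum_jc_j\langle Q_j[Y,X_j]\rangle$ for every $Y$. With $Y=\alpha_{is}(\bar V)$, this equals $f(-is)/\beta$. ∎

We now fix $\tau$ and $\Omega$. The $s$-derivative of $[\alpha_{-s}(V),Q_j]$ has norm $\|[[H,V],\alpha_s(Q_j)]\|$. By the Jacobi identity and Lemma 2.1, this is $D^{O(1)}$ when $s$ is at most a sufficiently small inverse power of $D$. So $\|[\bar V-V,Q_j]\|\le D^{O(1)}\tau$ for such $\tau$.

By Lemma 3.3, we can therefore choose $1/\tau=D^{O(1)}$ and $\Omega=O(\log D)$ so that replacing $V,P_j$ by $\bar V,X_j$ in the last expression of (9) costs at most $1/50$. The Leibniz rule then gives
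$$\Bigl|\,v_a-f(0)+\Bigl\langle\Bigl[\bar V,\sum_jc_jQ_jX_j\Bigr]\Bigr\rangle\Bigr|\le\frac1{50}.\tag{12}$$
Neither $\tau$ nor $\Omega$ depends on $\beta$. In particular, $B=d^{O(\beta)}$.

### 3.4 Matching one direction

**Lemma 3.5.** *There are operators $Z(y,v)$, for $y$ and $v$ in the cube, with the following properties.*

1. *$\|Z(y,v)\|\le d^{O(\beta)}$.*
2. *$\|Z(y,v)\|_3$ is tame, and $Z$ has a tame Lipschitz constant from $|\cdot|_a$ to $\|\cdot\|_2$ in each argument.*
3. *With $Z=Z(\lambda,v)$, the derivative (11) is within $1/10$ of $v_a$.*

*Proof.* We describe $Z(\lambda,v)$. The operator $Z(y,v)$ is given by the same formula with $\alpha^y$ in place of $\alpha$, including in $\bar V$ and $X_j$. All parameters will be chosen from bounds that are uniform over the cube.

Write $\bar V=\sum_b\Phi_b$, where $\Phi_b=\tau^{-1}v_b\int_0^\tau\alpha_{-s}(E_b)\,ds$. Each $\|\Phi_b\|_{p,b}$ is tame. Let $\gamma_u(A)=e^{iu\bar V}Ae^{-iu\bar V}$, and define the finite difference
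$$\psi(z)=\frac1{iu}\sum_jc_j\bigl\langle\alpha_z(Q_j)\bigl(\gamma_u(X_j(z))-X_j(z)\bigr)\bigr\rangle.$$

*Comparison with $f$.* For $0\le s\le\beta$, Taylor's theorem and (3) give
$$|\psi(-is)-f(-is)|\le\frac u2\sum_j|c_j|\,\|[\bar V,[\bar V,X_j(-is)]]\|.$$
The sum is tame by (4). Choose $u>0$, with $1/u$ tame, so that this error is at most $1/50$. We also require $u\max_b\|\Phi_b\|_{p_0,b}\le1/D$, where $p_0$ is a sufficiently large absolute constant. This ensures that each use of (5) for $\gamma$ below costs a tame factor.

By (3) and (4), $|f'(-is)|$ is tame as well. Choose $s_0\le\beta/2$, with $1/s_0$ tame, so that $|f(-is_0)-f(0)|\le1/50$.

*The jump across the strip.* For real $t$, let $A_j=\gamma_{-u}(\alpha_t(Q_j))$ and
$$G_t=\sum_jc_j\bigl(X_j(t-i\beta)A_j-A_jX_j(t)\bigr),\qquad\bar G_t=\frac1u\int_0^u\gamma_r(G_t)\,dr.$$
The KMS condition gives $\langle G_t\rangle=0$. It also gives
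$$\langle\alpha_{t-i\beta}(Q_j)\,\gamma_u(X_j(t-i\beta))\rangle=\langle\gamma_u(X_j(t-i\beta)A_j)\rangle.$$
Since $\langle\alpha_z(Q_j)X_j(z)\rangle$ does not depend on $z$, we obtain
$$\psi(t-i\beta)-\psi(t)=\frac{\langle\gamma_u(G_t)-G_t\rangle}{iu}=\langle[\bar V,\bar G_t]\rangle.\tag{13}$$
For every real $t$, both $G_t$ and $\bar G_t$ have norm at most $2B\sum_j|c_j|$. Thus (13) is $O(dB/u)$ *uniformly in $t$*.

Apply (8) to $\psi$. By this uniform bound and the decay of $\kappa$, there is a polynomial $T$ such that the range $|t|>T$ contributes at most $1/50$. Combining the errors gives
$$\Bigl|f(0)-\frac1\beta\int_0^\beta f(-is)\,ds-\int_{-T}^T\kappa(t)\langle[\bar V,\bar G_t]\rangle\,dt\Bigr|\le\frac4{50}.\tag{14}$$

*The correction.* Define
$$Z(\lambda,v)=i\sum_jc_jQ_jX_j-i\int_{-T}^T\kappa(t)\bar G_t\,dt.$$
Property 3 follows from (11), (12), and (14). We have $\|Z\|=O(dB(1+\log(\beta/s_0)))$. The logarithm is polynomial, which proves property 1.

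For property 2, each integrand in $Z$ is built from a bounded number of products and evolutions. Lemmas 2.1 and 2.2 make its norms tame. To compare two parameter pairs, change one evolution at a time. For $\alpha^y$, use (6). For $\gamma$, the terms of the two generators satisfy
$$\|\Phi_b-\Phi_b'\|_{p,b}\le\Gamma D^{\operatorname{dist}(a,b)}\bigl(|y-y'|_a+|v-v'|_a\bigr)$$
with $\Gamma$ tame. This follows from Lemma 2.2 and $|\cdot|_b\le D^{\operatorname{dist}(a,b)}|\cdot|_a$. Duhamel's formula, (4), and (5) now give the Lipschitz bound. ∎

### 3.5 Proof of Theorem 3.1

Let $y$ and $v$ range over a net of the cube in $|\cdot|_a$, and let $\mathcal N_a$ consist of the operators $Z(y,v)$ truncated to a ball. By (4), changing $Z$ to $Z'$ changes (11) by at most a tame multiple of $\|Z-Z'\|_2$. By Lemma 3.5, an inverse-tame mesh and a polynomial radius therefore ensure the following: for every $v$ in the cube, some $Z\in\mathcal N_a$ satisfies
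$$\partial_vF_a(\lambda)-v_a\le1/8.$$
For this mesh, $\log|\mathcal N_a|$ is tame.

The left side is affine in $Z$ and linear in $v$. By the minimax theorem, one $Z$ in the convex hull satisfies the inequality for all $v$. Maximizing over the cube gives the $\ell_1$ bound.

Property 1 was noted after (10). Property 2 follows from $\|O_a^x(Z)\|\le2B\sum_j|c_j|/\beta+2\|Z\|/\tau$. Property 3 follows from Lemmas 2.2 and 3.3. ∎

## 4 Learning algorithm

The algorithm has two stages.

1. Find a coarse estimate of $\lambda$ and a suitable $Z$ for each term. The cost is independent of $\varepsilon$.
2. Repeatedly measure all the $F_a(x)$ and subtract them from $x$.

We begin with the measurement used in the second stage.

### 4.1 Measuring overlapping observables

Let $O_1,\dots,O_M$ be Hermitian with norm at most one. A *pointer* is a state $\chi\in L^2(\mathbb R^M)$, with position operators $q_a$ and momentum operators $p_a$. For $p\in\mathbb R^M$, put
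$$G(p)=\sum_bp_bO_b,\qquad\tilde O_a(p)=\int_0^1e^{isG(p)}O_ae^{-isG(p)}\,ds.$$

**Lemma 4.1.** *There is a measurement on $n$ copies of $\rho$ whose outputs $y_a$ satisfy*
$$\bigl(\mathbb E(y_a-\langle O_a\rangle)^2\bigr)^{1/2}\le\frac{\|q_a\chi\|}n+\frac1{\sqrt n}+\bigl(\mathbb E_p\langle\tilde O_a(p)-O_a\rangle^2\bigr)^{1/2},$$
*where $p$ has the momentum distribution of $\chi$.*

*Proof.* Apply $U=(e^{-iG(p)})^{\otimes n}$, controlled on the pointer's momentum. Measure all positions and output $y_a=q_a/n$. Since $q_a=i\partial/\partial p_a$,
$$U^\dagger q_aU=q_a+\sum_{\ell=1}^n\tilde O_a^{(\ell)}(p),$$
where $\ell$ labels the copy. Subtract $n\langle O_a\rangle$ and use the triangle inequality for the root mean square in the initial state. For fixed $p$, the operators $\tilde O_a^{(\ell)}(p)-\langle\tilde O_a(p)\rangle$ are centered, act on independent copies, and have variance at most one. They contribute $1/\sqrt n$, and the two remaining pieces give the other terms. ∎

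**Lemma 4.2.** *Suppose also that every $\|O_a\|_{p,a}$ is tame. There is a tame $\Gamma$ such that all $\langle O_a\rangle$ can be estimated to error $\xi$, with probability $1-\delta$, from $O((\xi^{-2}+\Gamma)\log(M/\delta))$ copies. The implied constant is absolute.*

*Proof.* Let $\omega_a\in\mathbb R^M$ have entries $\langle i[O_b,O_a]\rangle/2$. Taylor's theorem gives
$$|\langle\tilde O_a(p)-O_a\rangle-p\cdot\omega_a|\le\sum_{b,c}|p_bp_c|\,\|[O_c,[O_b,O_a]]\|.\tag{15}$$
By two applications of (4), these double-commutator norms sum to at most a tame number $\Gamma_0$.

Let $C_{bc}=\operatorname{Re}\langle O_bO_c\rangle$. Cauchy–Schwarz gives
$$(p\cdot\omega_a)^2\le|\langle G(p)O_a\rangle|^2\le p^{\mathsf T}Cp.$$
Thus $\Sigma_0=I+C$ satisfies $\Sigma_0\succeq I$, $(\Sigma_0)_{aa}\le2$, and $\omega_a^{\mathsf T}\Sigma_0^{-1}\omega_a\le1$.

By (4), the entries of $\omega_a$ beyond a polynomial distance from $a$ have total size at most $1/2$. Use Lemma 2.3 on the other entries to obtain vectors with $\|\hat\omega_a-\omega_a\|_{\ell_2}\le1$, at tame cost times $\log(M/\delta)$. Choose any real symmetric $\Sigma$ with
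$$\Sigma\succeq I,\qquad\Sigma_{aa}\le2,\qquad\hat\omega_a^{\mathsf T}\Sigma^{-1}\hat\omega_a\le4\qquad\text{for all }a.$$
The matrix $\Sigma_0$ is feasible, and every solution has $\omega_a^{\mathsf T}\Sigma^{-1}\omega_a\le9$.

Take the centered real Gaussian pointer with position covariance $n\Sigma$. Its momentum covariance is $\Sigma^{-1}/(4n)$. Lemma 4.1 and (15) bound the root mean square error by
$$\frac{\sqrt2+1+3/2}{\sqrt n}+\frac{\Gamma_0}n.$$
This is at most $\xi/2$ for some $n=O(\xi^{-2}+\Gamma_0^2)$. Each coordinate is then correct with probability at least $3/4$. Take coordinatewise medians over $O(\log(M/\delta))$ batches. ∎

### 4.2 A coarse estimate

**Lemma 4.3.** *If $1/\eta_0$ is tame, then $\lambda$ can be learned to error $\eta_0$ from a tame multiple of $\log(M/\delta)$ copies.*

*Proof.* Fix $a$. Define $\tilde P_j^y(z)$ and $\tilde Q_j^y(z)$ by smoothing $P_j$ and $Q_j$ as in Section 3.2, but with a Gaussian density of standard deviation $\tau_0$ in place of $h$. If $\tau_0$ is a sufficiently small inverse power of $D$, Lemma 2.1 shows that their values at $z=0$ are within $D^{O(1)}\tau_0$ of $P_j$ and $Q_j$ in $\|\cdot\|_2$. By (9) and (4), we can choose $1/\tau_0=D^{O(1)}$ so that
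$$\Bigl|\sum_jc_j\langle\tilde Q_j^\lambda(0)[H(y-\lambda),\tilde P_j^y(0)]\rangle-(y_a-\lambda_a)\Bigr|\le\tfrac12\|y-\lambda\|_\infty.\tag{16}$$

With $t_\pm=t\pm i\beta/2$, define
$$K_a(y',y)=\int_{-T_0}^{T_0}w(t)\sum_jc_j\bigl(\tilde Q_j^{y'}(t_+)\tilde P_j^y(t_+)-\tilde P_j^y(t_-)\tilde Q_j^{y'}(t_+)\bigr)\,dt.$$
The KMS condition gives $\langle K_a(y',\lambda)\rangle=0$ for all $y'$.

Now apply (7) to $\varphi(z)=\sum_jc_j\langle\tilde Q_j^\lambda(z)\tilde P_j^y(z)\rangle$. By (2), $-i\varphi'(0)$ is the sum in (16), and the right side of (7) is $\langle K_a(\lambda,y)\rangle$ with $T_0=\infty$. The smoothed operators have norm at most $e^{\beta^2/(8\tau_0^2)}$ for all $t$. A polynomial $T_0$ therefore makes the truncation error at most $\xi=\eta_0/6$.

The family $K_a$ is regular in each argument. Lemma 2.3, applied to a net, yields estimates of $\langle K_a(y',y)\rangle$ to error $\xi$ for all $a,y',y$. Output any $y$ in the cube whose estimates have modulus at most $\xi$ for all $a$ and $y'$. The vector $\lambda$ qualifies. For any qualifying $y$, taking $y'=\lambda$ and using (16) gives $\|y-\lambda\|_\infty\le3\xi+\frac12\|y-\lambda\|_\infty$. ∎

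### 4.3 Proof of Theorem 1.1

By regularity, the gradients in Theorem 3.1 satisfy $\|\nabla F_a(x)-\nabla F_a(x')\|_{\ell_1}\le\Gamma_1\|x-x'\|_\infty$ for a tame $\Gamma_1\ge1$. Set $\eta_0=1/(100\Gamma_1)$. Use Lemma 4.3 to find $x^{(0)}$ within $\eta_0$ of $\lambda$.

**Choosing the observables.** For every $a$ and every $Z\in\mathcal N_a$, estimate $\nabla F_a(x^{(0)})$ to $\ell_1$ error $1/100$. Regularity lets us discard the entries beyond a polynomial distance, and Lemma 2.3 applies to the remaining operators $\partial_bO_a^x(Z)$. The cost is a tame multiple of $\log(M/\delta)$.

For each $a$, fix the convex combination whose estimated gradient is closest to $e_a$ in $\ell_1$. By Theorem 3.1, every $x$ in the cube within $\eta_0$ of $\lambda$ then satisfies
$$\|\nabla F_a(x)-e_a\|_{\ell_1}\le\frac18+\frac5{100}<\frac14.$$
Since $F_a(\lambda)=0$, integrating along a segment gives
$$|F_a(x)-(x_a-\lambda_a)|\le\tfrac14\|x-\lambda\|_\infty.\tag{17}$$

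**Halving the error.** Suppose $\|x^{(j)}-\lambda\|_\infty\le\eta_j=2^{-j}\eta_0$. Apply Lemma 4.2, with fresh copies, to the Hermitian parts of $O_a^{x^{(j)}}(Z)/\sigma$. Obtain estimates $\hat F_a$ of $F_a(x^{(j)})$ with error $\eta_j/4$, and set
$$x^{(j+1)}=\operatorname{Proj}_{[-1,1]^M}\bigl(x^{(j)}-\hat F\bigr).$$
By (17), the new error is at most $\eta_j/2$. Stop after $J=\max(0,\lceil\log_2(\eta_0/\varepsilon)\rceil)$ rounds.

**Sample complexity.** Allow total failure probability $\delta/2$ in the first stage, and $2^{j-J-1}\delta$ in round $j$. The rounds use
$$\sum_{j<J}O\Bigl(\frac{\sigma^2}{\eta_j^2}+\Gamma\Bigr)\Bigl(\log\frac M\delta+J-j\Bigr)=O\Bigl(\frac{\sigma^2}{\varepsilon^2}+\Gamma J^2\Bigr)\log\frac M\delta$$
copies. We have $\Gamma J^2\le\Gamma^2+O(\varepsilon^{-2})$ and $\sigma^2\le d^{O(\beta)}/\beta^2$. Undoing the rescaling of Section 2.1 proves the theorem. ∎

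### 4.4 Proof of Theorem 1.2

We return to the original normalization and allow terms of any weight. Put $r=2\beta d\le1/24$. In place of a cluster expansion, we use a KMS recursion of the kind that proves uniqueness of high-temperature states [BR97, Section 6.2].

**Lemma 4.4.** *For $x,y$ in the cube and every non-identity Pauli $Q$, we have $|\langle Q\rangle_x|\le4\beta$. Moreover,*
$$|\langle E_a\rangle_x-\langle E_a\rangle_y+\beta(x_a-y_a)|\le\tfrac\beta2\|x-y\|_\infty.$$

*Proof.* Choose a single-qubit Pauli $A$ that anticommutes with $Q$. The KMS condition gives $\langle QA\,\alpha^x_{i\beta}(A)\rangle_x=-\langle Q\rangle_x$. Expanding in commutators,
$$\langle Q\rangle_x=-\frac12\sum_{n\ge1}\frac{(-2\beta)^n}{n!}\sum_{b_1,\dots,b_n}x_{b_1}\cdots x_{b_n}\langle QAE_{b_n}\cdots E_{b_1}A\rangle_x.\tag{18}$$
The inner sum runs over sequences whose nested commutator with $A$ is nonzero. Each term in such a sequence overlaps $A$ or an earlier term, so there are at most $n!\,d^n$ sequences. At most $(n-1)!\,d^{n-1}$ of them make the operator in (18) a scalar, since the last term is then determined by the others.

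Let $m=\max_{Q\ne I}|\langle Q\rangle_x|$. These counts give $m\le2\beta+m/2$, proving the first claim.

Next let $\eta=\|x-y\|_\infty$ and $m'=\max_Q|\langle Q\rangle_x-\langle Q\rangle_y|$. The scalar contribution with $n=1$ is $-\beta x_a$ if $Q=E_a$, and zero if $Q$ is not a term. Between $x$ and $y$, all other contributions change by at most
$$\beta\eta\sum_{n\ge2}r^{n-1}+2\beta\eta\sum_{n\ge1}nr^n+\frac{m'}2\sum_{n\ge1}r^n\le10r\beta\eta+rm'.$$
It follows that $m'\le2\beta\eta$. The last display is therefore at most $12r\beta\eta\le\beta\eta/2$. ∎

Apply Lemma 4.1 with $O_a=E_a$. Let $s=\beta\varepsilon$, and use a product pointer with momentum wavefunction proportional to $\cos(\pi p_a/2s)$ on $[-s,s]$ in each coordinate. Then $\|q_a\chi\|=\pi/(2s)$.

Expand $\tilde O_a(p)$ in nested commutators starting from $E_a$. The same two counts apply, so Lemma 4.4 gives
$$|\langle\tilde O_a(p)-E_a\rangle|\le\sum_{n\ge1}(2s)^n(d^{n-1}+4\beta d^n)\le3s.$$
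A batch of $\lceil s^{-2}\rceil$ copies thus has root mean square error at most $6s$. Medians over $O(\log(M/\delta))$ batches estimate all $\langle E_a\rangle$ to error $12s$.

Output any $x$ in the cube whose expectations are within $12s$ of these estimates. The vector $\lambda$ qualifies, and Lemma 4.4 gives $\|x-\lambda\|_\infty\le48\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/48$ completes the proof. ∎

## 5 Lower bound

We use ferromagnetic cliques, as in [SW12], within the Fano argument of [HKT24].

*Proof of Theorem 1.3.* On a block of $n$ spins, let $H_0=-\sum_{i<j}Z_iZ_j$ and $H_1=H_0+3\varepsilon Z_1Z_2$. Put $q=e^{-\beta n}$, and let $J$ be the number of spins in the minority under $H_0$. Since $2j(n-j)\ge jn$ for $j\le n/2$,
$$\Pr[J=j]\le\binom njq^j\le(enq/j)^j.$$
Splitting the expectation at $j=2enq$ gives $\mathbb EJ\le4enq$. By symmetry, $\Pr[Z_1\ne Z_2]\le2\,\mathbb EJ/n\le8eq$.

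Along the segment from $H_0$ to $H_1$, this probability grows by at most a factor $e^{6\beta\varepsilon}\le e^{3\beta}$. The variance of $Z_1Z_2$ is therefore $O(e^{-\beta(n-3)})$ throughout. Taylor's theorem for the log-partition function bounds the KL divergence between the two Gibbs distributions by $\Delta=O(\beta^2\varepsilon^2e^{-\beta(n-3)})$.

Take $m$ disjoint blocks, of which at most one has Hamiltonian $H_1$. A successful learner distinguishes these $m+1$ hypotheses. All the states are diagonal, so Fano's inequality applies to any measurement on $S$ copies. It bounds the error probability from below by $1-(S\Delta+\log2)/\log m$. For error at most $1/3$ and $m\ge8$, this forces $S\ge\log m/(3\Delta)$. ∎

## 6 Discussion

At high precision, quantum and classical low-intersection Hamiltonians have the same sample complexity, up to the constant in the exponent. The growth of the interaction graph and the overlap between measurements affect only the additive term.

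The main remaining question is whether $\Lambda$ can be reduced to $2^{O(\beta)}$. On lattices, the bound of [Yan26] covers the range $\varepsilon\ge2^{-\mathrm{poly}(\beta)}$ up to $\log\log(N/\delta)$ factors, because its powers of $\log(1/\varepsilon)$ are then polynomial in $\beta$. On general graphs our first stage pays for the volume of a ball of radius $\mathrm{poly}(\beta)$.

The factor $\log d$ in the exponent comes from the bandwidth in Lemma 3.3, and it may be avoidable. It is also open whether the leading constant of Theorem 1.1 can be attained with single-copy measurements, or in time linear in the sample size.

## References

- [AAKS21] A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- [Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.
- [AK65] E. Arthurs, J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. *Bell System Technical Journal*, 1965.
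- [BAL19] E. Bairey, I. Arad, N. Lindner. Learning a local Hamiltonian from local measurements. *Physical Review Letters*, 2019.
- [Ber26] T. Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.
- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. STOC 2024.
- [BR97] O. Bratteli, D. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*, second edition. Springer, 1997.
- [CAN25] C.-F. Chen, A. Anshu, Q. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.
- [Ch26] Optimal learning of quantum spin chains at any temperature. arXiv:2612.29316.
- [CLL24] S. Chen, J. Li, A. Liu. Optimal high-precision shadow estimation. Preprint, 2024.
- [DL26] Y. Dong, J. Leng. Quantum score matching with applications to learning thermal states. arXiv:2609.28391.
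- [HK06] M. Hastings, T. Koma. Spectral gap and exponential decay of correlations. *Communications in Mathematical Physics*, 2006.
- [HKT24] J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. arXiv:2108.04842; journal version in *Nature Physics*, 2024.
- [Hol82] A. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.
- [LTW26] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
- [Nar24] S. Narayanan. Improved algorithms for learning quantum Hamiltonians, via flat polynomials. arXiv:2407.04540.
- [SC26] Volume-independent strong convexity of quantum log-partition functions. arXiv:2612.44463.
- [Sin24] P. Sinha. Dimension independent and computationally efficient shadow tomography. Preprint, 2024.
- [SW12] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.
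- [WYC26] B. Wang, Q. Ye, C.-F. Chen. Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538.
- [Yan26] T.-H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.
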